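# An elementary proof of the asymptotic properties of a conditional quantile estimator under random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemdani, Ould-Saïd and Poulin obtained a uniform almost sure rate and a normal limit for a kernel conditional quantile estimator with a left-truncated response. We give a short proof of both theorems from textbook probability alone. The setting is theirs: iid data, and an independent truncation variable whose support starts strictly before that of the response and ends no later. We make explicit two conditions that their bias calculation needs, a covariate kernel centred in every coordinate and a $C^2$ covariate density, and show that neither can simply be omitted. The main step bounds the error of each suitably normalized Lynden-Bell weight in terms of the rank of its response.

**AMS subject classifications:** 62G05, 62G20

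**Keywords:** Asymptotic normality; Conditional quantile; Lynden-Bell estimator; Strong uniform rate; Truncated data

## 1. Introduction

This note concerns the kernel estimator of a conditional quantile that Lemdani, Ould-Saïd and Poulin [6] introduced for a left-truncated response.

Let $(X,Y)$ be a random vector in $\mathbb R^d\times\mathbb R$ with density $f$, and suppose that the covariate density $v(x)=\int f(x,s)\,ds$ is continuous. The response $Y$ has distribution function (df) $F$. The pair is recorded only if $Y\ge T$, where $T$ is independent of $(X,Y)$ and has a continuous df $G$. Put $F_1(x,y)=\int_{-\infty}^y f(x,s)\,ds$. For $v(x)>0$ and a fixed $p\in(0,1)$, let
$$
f(y|x)=\frac{f(x,y)}{v(x)},\qquad F(y|x)=\frac{F_1(x,y)}{v(x)},\qquad \xi_p(x)=\inf\{y:F(y|x)\ge p\}.
$$

The two theorems of [6] give a uniform almost sure rate and the asymptotic normality of an estimator of $\xi_p$. Their proofs use VC classes and Talagrand's inequality, a uniformly consistent conditional density estimator, a bivariate central limit theorem and the $\delta$-method. They also import limit theorems for truncated data from Woodroofe [12], He and Yang [2] and Ould-Saïd and Lemdani [8]. Ould-Saïd et al. [9] treated the uniform rate for mixing data with a covering argument, keeping the same decomposition and the appeal to [12]. Helal and Ould Saïd [3] considered functional covariates. For a fixed integrand, Stute and Wang [11] proved a central limit theorem for Lynden-Bell integrals through V-statistic expansions.

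Our aim is to prove both theorems of [6] directly, under the assumptions listed in Section 4. These are the assumptions of [6], with two conditions on the bias made explicit (Remark 1). The proof has two steps.

1. The risk sets give a one-line recursion for the estimated weights, and their conditional means give the same recursion for the true weights. Up to a common factor, the weight of the $m$th largest response therefore has mean error $O(m^{-1/2})$.
2. The position of the estimated quantile is decided by the sign of a single sum, so the common factor is irrelevant. Bernstein's inequality for this sum gives the first theorem, and the univariate central limit theorem gives the second.

No empirical process theory, density estimation or earlier result on truncated data is needed.

Several ingredients have precedents. The sign argument is classical for sample quantiles and monotone M-estimators (Huber [4]). The covering argument is standard and appears in [9]. The recursion for the estimated weights is a form of the product-limit identity of He and Yang [2]. The closest work to our first step is that of Xiong [13] on empirical likelihood for the mean. Under integrability conditions that include $\int dG/(1-F)<\infty$, that paper conditions on the ordered responses, bounds risk sets below by sums of independent Bernoulli variables, and applies Hardy and Schur inequalities.

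Section 2 describes the sampling model and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5.

## 2. Background on the truncation model

Let $a_L$ and $b_L$ denote the left and right endpoints of the support of a df $L$. We assume throughout that
$$
a_G<a_F,\qquad b_G\le b_F. \tag{1}
$$
In particular $a_F$ is finite and $g:=G(a_F)>0$. Put $\alpha=\int G\,dF$.

As in [6], limits are taken as the observed sample size $n$ tends to infinity. Under $\mathbf P$, the observations $(X_i,Y_i,T_i)$, $i\ge1$, are iid with law
$$
\alpha^{-1}\mathbf 1_{\{t\le y\}}f(x,y)\,dx\,dy\,dG(t).
$$
Thus $(X_i,Y_i)$ has density $\alpha^{-1}G(y)f(x,y)$. Almost surely (a.s.), $G(Y_i)\ge g$ for all $i$ and there are no ties among the $Y_i$ and $T_j$. Given $\mathcal G_n=\sigma\{(X_i,Y_i):i\le n\}$, the variables $T_1,\dots,T_n$ are independent, with
$$
\mathbf P(T_i\le t\mid\mathcal G_n)=G(t)/G(Y_i),\qquad t\le Y_i. \tag{2}
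$$
The df $G^*$ of $T_1$ and the function $C(t)=\mathbf P(T_1\le t\le Y_1)$ satisfy
$$
dG^*=\alpha^{-1}(1-F)\,dG,\qquad C=\alpha^{-1}G\,(1-F). \tag{3}
$$

The size of the risk set at $t$ and the Lynden-Bell estimator [7] of $G$ are
$$
R(t)=\sum_{i=1}^n\mathbf 1_{\{T_i\le t\le Y_i\}},\qquad
G_n(y)=\prod_{i\le n:\,T_i>y}\frac{R(T_i)-1}{R(T_i)}.
$$

## 3. The quantile estimator and its weights

Let $k_d$ be a kernel on $\mathbb R^d$, $K_0$ a continuous df and $h=h_n$ a bandwidth. Write
$$
w_i(x)=k_d\Big(\frac{x-X_i}{h}\Big),\qquad \tau=nh^d .
$$
The estimators of [6] are
$$
F_n(y|x)=\frac{\sum_i w_i(x)K_0\big((y-Y_i)/h\big)/G_n(Y_i)}{\sum_i w_i(x)/G_n(Y_i)},\qquad
\xi_{p,n}(x)=\inf\{y:F_n(y|x)\ge p\}.
$$
The sums run over those $i\le n$ with $G_n(Y_i)\ne0$, and $0/0=0$.

Let $E_n$ be the event that $G_n(Y_i)>0$ for all $i\le n$. A factor common to all the weights $1/G_n(Y_i)$ does not affect the estimators, so we normalize at the smallest response $Y_{\min}$. On $E_n$ put
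$$
\theta_i=\frac{G(Y_i)}{G_n(Y_i)}\cdot\frac{G_n(Y_{\min})}{G(Y_{\min})},
$$
and outside $E_n$ put $\theta_i=1$. Since $G_n$ is nondecreasing, $0<\theta_i\le1/g$. Finally, let
$$
m_i=\#\{j\le n:Y_j\ge Y_i\},\qquad N_n(z)=1+\#\{j\le n:Y_j>z\}.
$$
Thus $m_i$ is the rank of $Y_i$ counted from the top.

## 4. Assumptions and main results

In addition to (1), we use the following conditions.

**A1** $h\to0$ and $nh^d/\log n\to\infty$.

**A2** $k_d$ is a compactly supported probability density of class $C^1$.

**A3** $K_0$ has a compactly supported density $k_0$ of class $C^1$.

**A4** $\int s\,k_0(s)\,ds=0$, and $\int u\,k_d(u)\,du=0$ in $\mathbb R^d$.

**A5** $f$ is bounded, and $f$ and $v$ are of class $C^2$.

For the normal limit, A1 is replaced by

**A6** $nh^d\to\infty$ and $nh^{d+4}\to0$.

**Remark 1.** In [6], A4 is written with the sum of the coordinates of $\int u\,k_d(u)\,du$, and A5 mentions only $f$. The $O(h^2)$ bias bounds there need each coordinate to vanish and use the smoothness of $v$. The latter follows from that of $f$ if $b_F<\infty$, but not in general. With either weaker wording both theorems are false, as we show at the end of Section 5. Condition A6 is weaker than its counterpart in [6], where $nh^{d+1}/\log n\to\infty$ is also required.

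The first result controls the estimated weights. It involves neither the kernels nor the bandwidth.

**Proposition 1.** *Under (1), there is a constant $c$, depending only on $g$, with the following properties.*

*(i) Almost surely, for all large $n$ and all $i\le n$,*
$$
|\theta_i-1|\le c\sqrt{\frac{\log n}{m_i}}.
$$

*(ii) For all $n$, all $i\le n$ and all real $z$,*
$$
\mathbf E\big(|\theta_i-1|\,\big|\,\mathcal G_n\big)\le c\left\{\sqrt{\frac{1-G(z)}{m_i}}+\frac1{\sqrt{N_n(z)}}\right\}.
$$

The next two statements are Theorems 1 and 2 of [6].

**Theorem 1.** *Assume (1) and A1–A5. Let $\Omega$ be a compact subset of $\{v>0\}$ such that $\inf_{x\in\Omega}f(\xi_p(x)|x)>0$. Then*
$$
\sup_{x\in\Omega}|\xi_{p,n}(x)-\xi_p(x)|=O\left(\max\left\{\sqrt{\frac{\log n}{nh^d}},\,h^2\right\}\right)\quad\mathbf P\text{-a.s.}
$$

**Theorem 2.** *Assume (1) and A2–A6. If $v(x)>0$ and $f(\xi_p(x)|x)>0$, then*
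$$
\sqrt{nh^d}\,\big(\xi_{p,n}(x)-\xi_p(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(0,\frac{\sigma^2}{f^2(\xi_p(x)|x)}\right),
$$
*where, with $\kappa=\int k_d^2$,*
$$
\sigma^2=\frac{\alpha\kappa}{v^2(x)}\int_{a_F}^\infty\big(\mathbf 1_{\{s\le\xi_p(x)\}}-p\big)^2\,\frac{f(x,s)}{G(s)}\,ds .
$$

**Remark 2.** In the notation of [6], $\sigma^2=\alpha\kappa(\Sigma_1v^2+\Sigma_2F_1^2-2\Sigma_1F_1v)/v^4$, evaluated at $(x,\xi_p(x))$. This is the value given by the $\delta$-method calculation in the proof of Proposition 3 there. The factor $\alpha$, displayed beside $v^4$ in that proposition, belongs in the numerator.

**Remark 3.** The proofs in [6,9] invoke the rate $n^{-1/2}$ for $G_n-G$. This rate can fail, even in probability, when $b_G=b_F$. Indeed $G_n=1$ at the largest response, so if $1-G=(1-F)^\lambda$ near $b_F$ with $0<\lambda<1/2$, the error at that point is of order $n^{-\lambda}$. Proposition 1 covers this case with no separate argument.

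## 5. Auxiliary results and proofs

We use two standard inequalities for a sum $Z$ of $m$ independent variables [1, Chapter 2]. If the summands lie in $[0,1]$, Hoeffding's inequality gives
$$
\mathbf P(|Z-\mathbf EZ|>t)\le2e^{-2t^2/m}.
$$
If each summand is within $B$ of its mean, Bernstein's inequality bounds the same probability by $2\exp\{-t^2/(2\operatorname{Var}Z+2Bt/3)\}$. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

We first show that eventually no observation is discarded. The obstruction is an empty inner risk set, or hole (Keiding and Gill [5]). The probability of holes is studied in [10]; here we need an almost sure statement.

**Lemma 1.** *Under (1), almost surely $E_n$ holds for all large $n$.*

**Proof.** Say that $j$ covers $i$ if $j\ne i$ and $T_j\le T_i\le Y_j$. If $E_n$ fails, some $i\le n$ with $T_i>a_F$ is covered by no $j\le n$. Let $B_i$ be the event that $T_i>a_F$ and no $j<i$ covers $i$. We have $T_i<b_F$ a.s. and $C>0$ on $(a_F,b_F)$. Hence, by (3),
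$$
\sum_{i\ge1}\mathbf P(B_i)=\int_{a_F}^{b_F}\sum_{i\ge1}(1-C)^{i-1}\,dG^*=\int_{a_F}^{b_F}\frac{dG}{G}\le\frac1g .
$$
So a.s. only finitely many $B_i$ occur. Each of these indices is a.s. covered by some later $j$, because $C(T_i)>0$. Once $n$ exceeds these finitely many $j$, the event $E_n$ holds. ∎

**Proof of Proposition 1.** Fix $n$ and relabel the observations so that $Y_1>\dots>Y_n$. The relabelling is $\mathcal G_n$-measurable. By (2), given $\mathcal G_n$,
$$
R_m:=R(Y_m)=\sum_{j\le m}\mathbf 1_{\{T_j\le Y_m\}}
$$
is a sum of $m$ independent Bernoulli variables, with mean
$$
r_m=\sum_{j\le m}\frac{G(Y_m)}{G(Y_j)}\ge1+g(m-1).
$$
Put $\Delta_m=R_m-r_m$.

Suppose that $E_n$ holds, and let $m\ge2$. On $(Y_m,Y_{m-1}]$ the function $R$ starts at $R_m-1$, increases by one at each $T_i$, and ends at $R_{m-1}$. The corresponding factors of $G_n$ telescope, which gives the first identity below. The second is immediate from the definition of $r_m$:
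$$
\frac{G_n(Y_m)}{G_n(Y_{m-1})}=\frac{R_m-1}{R_{m-1}},\qquad
\frac{G(Y_m)}{G(Y_{m-1})}=\frac{r_m-1}{r_{m-1}}.
$$
Set $D_m=\theta_mR_m/r_m$. Dividing one identity by the other gives $D_{m-1}=\theta_m(R_m-1)/(r_m-1)$. Consequently
$$
D_m-\theta_m=\frac{\theta_m\Delta_m}{r_m}\quad(m\ge1),\qquad
D_{m-1}-D_m=\frac{\theta_m\Delta_m}{r_m(r_m-1)}\quad(m\ge2).
$$
Since $\theta_n=1$, we can write $\theta_m-1=(\theta_m-D_m)+(D_m-D_n)+(D_n-\theta_n)$. Using $\theta_j\le1/g$ and the lower bound on $r_j$, we obtain
$$
|\theta_m-1|\le c\left\{\frac{|\Delta_m|}{m}+\sum_{j=m+1}^n\frac{|\Delta_j|}{j^2}+\frac{|\Delta_n|}{n}\right\}. \tag{4}
$$
Outside $E_n$ this inequality is trivial.

(i) By Hoeffding's inequality given $\mathcal G_n$, the probability that $|\Delta_j|>\sqrt{2j\log n}$ for some $j\le n$ is at most $2n^{-3}$. The claim follows from the Borel–Cantelli lemma, (4) and $\sum_{j>m}j^{-3/2}\le2m^{-1/2}$.

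(ii) Each summand of $R_j$ has conditional success probability at least $G(Y_j)$, so $\operatorname{Var}(R_j\mid\mathcal G_n)\le j(1-G(Y_j))$. Moreover $Y_j>z$ whenever $j<N_n(z)$. Therefore
$$
\mathbf E\big(|\Delta_j|\,\big|\,\mathcal G_n\big)\le\sqrt j\,\Big(\sqrt{1-G(z)}+\mathbf 1_{\{j\ge N_n(z)\}}\Big).
$$
Substitute this in (4) and sum as in (i). ∎

We now introduce the sum whose sign locates the quantile. Put
$$
\psi_i(x,y)=\frac{\alpha\,w_i(x)}{G(Y_i)}\left\{K_0\Big(\frac{y-Y_i}{h}\Big)-p\right\},\qquad
S_n=\frac1\tau\sum_{i=1}^n\psi_i,\qquad
\widehat S_n=\frac1\tau\sum_{i=1}^n\theta_i\psi_i .
$$
On $E_n$, a nonzero value of $\widehat S_n(x,y)$ has the sign of $F_n(y|x)-p$. As $F_n(\cdot|x)$ is continuous and nondecreasing, on $E_n$ we have
$$
\widehat S_n(x,y)>0\ \Longrightarrow\ \xi_{p,n}(x)\le y,\qquad
\widehat S_n(x,y)<0\ \Longrightarrow\ \xi_{p,n}(x)>y. \tag{5}
$$

The population counterpart is $H(x,y)=F_1(x,y)-p\,v(x)$, which vanishes at $y=\xi_p(x)$. Under A5, $F_1(x,y)=\int_{a_F}^yf(x,s)\,ds$ with $a_F$ finite, so $H$ is of class $C^2$ and $\partial_yH=f$. Fubini's theorem, followed by Taylor's formula under A2–A5, gives
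$$
\mathbf ES_n(x,y)=\iint k_d(u)k_0(s)H(x-hu,y-hs)\,du\,ds=H(x,y)+O(h^2), \tag{6}
$$
uniformly on compact sets.

To compare $\widehat S_n$ with $S_n$, let $V_n(x)=\tau^{-1}\sum_iw_i(x)$. Then
$$
|\widehat S_n-S_n|(x,y)\le\frac c\tau\sum_iw_i(x)|\theta_i-1|,\qquad
\frac1{\sqrt\tau}\sum_i\frac{w_i(x)}{\sqrt{m_i}}\le2\|k_d\|_\infty+V_n(x). \tag{7}
$$
For the second inequality, use $\sum_{m\le\tau}m^{-1/2}\le2\sqrt\tau$ for the ranks $m_i\le\tau$, and $m_i^{-1/2}\le\tau^{-1/2}$ for the others.

**Lemma 2.** *Under (1) and A1–A3, for every compact $Q\subset\mathbb R^{d+1}$,*
$$
\sup_Q|\widehat S_n-\mathbf ES_n|=O\big(\sqrt{\log n/\tau}\big)\quad\text{a.s.}
$$

**Proof.** We may take $Q=Q'\times[a,b]$ with $a<a_F$. On $Q$ we have $|\psi_1|\le c$ and $\mathbf E|\psi_1|\le ch^d$, since $v$ is locally bounded. Hence $\operatorname{Var}(\tau S_n)\le c\tau$. For large $n$ we have $1\le\log n\le\tau\le n$, and Bernstein's inequality gives
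$$
\mathbf P\Big(|S_n-\mathbf ES_n|(x,y)>L\sqrt{\log n/\tau}\Big)\le2n^{-L/c},\qquad L\ge1,\ (x,y)\in Q.
$$
Apply this at the $O(n^{3(d+1)})$ points of an $n^{-3}$-net of $Q$, with $L$ so large that the union bound is summable in $n$. Both $S_n$ and $\mathbf ES_n$ are Lipschitz with constant at most $ch^{-d-1}\le cn^2$, so passing from the net to $Q$ costs $O(1/n)$. By the Borel–Cantelli lemma,
$$
\sup_Q|S_n-\mathbf ES_n|=O\big(\sqrt{\log n/\tau}\big)\quad\text{a.s.}
$$
For large $n$, $K_0((a-Y_i)/h)=0$ for every $i$. Hence $V_n(x)\le|S_n(x,a)|/(\alpha p)=O(1)$ a.s., uniformly on $Q'$. Proposition 1(i) and (7) now give $\sup_Q|\widehat S_n-S_n|=O(\sqrt{\log n/\tau})$ a.s. ∎

**Proof of Theorem 1.** The open sets $\{x:H(x,b)>0\}$ increase with $b$ and cover $\Omega$. By compactness there is a finite $b$ such that $a_F\le\xi_p\le b$ on $\Omega$.

The density $f$ is uniformly continuous on $Q=\Omega\times[a_F-1,b+1]$, and $\inf_\Omega f(x,\xi_p(x))>0$. So there are $\gamma>0$ and $\eta\in(0,1)$ such that $f(x,y)\ge\gamma$ whenever $x\in\Omega$ and $|y-\xi_p(x)|\le\eta$. It follows that
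$$
H(x,\xi_p(x)+t)\ge\gamma t,\qquad H(x,\xi_p(x)-t)\le-\gamma t\qquad(x\in\Omega,\ 0\le t\le\eta).
$$
Let $\varepsilon_n=\sup_Q|\widehat S_n-H|$. By Lemma 2 and (6), $\varepsilon_n=O(\sqrt{\log n/\tau}+h^2)$ a.s. Together with Lemma 1, this shows that a.s., for large $n$, $E_n$ holds and $\varepsilon_n<\gamma\eta$. For every $t\in(\varepsilon_n/\gamma,\eta]$ and $x\in\Omega$ we then have
$$
\widehat S_n(x,\xi_p(x)-t)<0<\widehat S_n(x,\xi_p(x)+t).
$$
By (5), $\sup_\Omega|\xi_{p,n}-\xi_p|\le\varepsilon_n/\gamma$. ∎

**Proof of Theorem 2.** Note that A6 implies $h\to0$. Fix $t\in\mathbb R$, and put $\xi=\xi_p(x)$ and $y_n=\xi+t/\sqrt\tau$. Below, $\psi_i$, $S_n$ and $\widehat S_n$ are evaluated at $(x,y_n)$. By (6) and A6,
$$
\sqrt\tau\,\mathbf ES_n\to t\,f(x,\xi).
$$
Next, $\mathbf E\psi_1=O(h^d)$ and
$$
h^{-d}\,\mathbf E\psi_1^2=\alpha\int k_d^2(u)\int_{a_F}^\infty\frac{\{K_0((y_n-s)/h)-p\}^2}{G(s)}\,f(x-hu,s)\,ds\,du .
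$$
The fraction is at most $1/g$ and tends to $(\mathbf 1_{\{s\le\xi\}}-p)^2/G(s)$ for $s\ne\xi$. Since $f$ and $v$ are continuous, Scheffé's lemma gives $f(x-hu,\cdot)\to f(x,\cdot)$ in $L^1$ for each $u$. Dominated convergence therefore yields
$$
\operatorname{Var}(\sqrt\tau\,S_n)=h^{-d}\operatorname{Var}\psi_1\to v^2(x)\sigma^2>0.
$$
The independent summands $\psi_i/\sqrt\tau$ are bounded by $c/\sqrt\tau\to0$, so Lindeberg's theorem gives
$$
\sqrt\tau\,S_n\xrightarrow{\mathcal D}\mathcal N\big(t f(x,\xi),\,v^2(x)\sigma^2\big). \tag{8}
$$

For any $z<b_F$, Proposition 1(ii) and (7) give
$$
\mathbf E\big(\sqrt\tau\,|\widehat S_n-S_n|\,\big|\,\mathcal G_n\big)\le c\,\big(1+V_n(x)\big)\left\{\sqrt{1-G(z)}+\sqrt{\tau/N_n(z)}\right\},
$$
with $c$ independent of $z$. Here $\mathbf EV_n(x)=O(1)$. Also $\tau/N_n(z)\to0$ a.s., because $N_n(z)/n\to\mathbf P(Y_1>z)>0$. Finally, $G(z)\to1$ as $z\uparrow b_F$, by (1). Hence the conditional expectation tends to zero in probability. By the conditional Markov inequality so does $\sqrt\tau(\widehat S_n-S_n)$, and (8) holds with $\widehat S_n$ in place of $S_n$.

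By (5),
$$
\mathbf P(\widehat S_n>0)-\mathbf P(E_n^c)\le\mathbf P\big(\sqrt\tau(\xi_{p,n}(x)-\xi)\le t\big)\le\mathbf P(\widehat S_n\ge0)+\mathbf P(E_n^c).
$$
Lemma 1 gives $\mathbf P(E_n^c)\to0$. Both bounds therefore tend to $\Phi\big(t f(\xi|x)/\sigma\big)$, where $\Phi$ is the standard normal df. ∎

**Justification of Remark 1.** Take $h=n^{-1/(d+3)}$, which meets all the bandwidth conditions here and in [6]. Then $\sqrt{\log n/\tau}=o(h)$. Suppose that at a point $x$, with $\xi=\xi_p(x)$ and $f(x,\xi)>0$, there is a $\beta\ne0$ such that
$$
h^{-1}\,\mathbf ES_n(x,\xi+th)\to t f(x,\xi)-\beta\qquad\text{for every }t. \tag{9}
$$
Lemmas 1 and 2 use neither A4 nor A5. With (5), they give $(\xi_{p,n}(x)-\xi)/h\to\beta/f(x,\xi)$ a.s. This contradicts the conclusions of both theorems, with $\Omega=\{x\}$. The first equality in (6) shows that (9) occurs in each of the following cases.

(a) Let $d\ge2$, let $k_0$ be centred, and let $\mu=\int u\,k_d(u)\,du$ be nonzero with coordinates summing to zero. Under A5, (9) holds with
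$$
\beta=\mu\cdot\nabla_xH(x,\xi)=-f(x,\xi)\,\mu\cdot\nabla\xi_p(x),
$$
provided that $\xi_p$ has a nonzero derivative in the direction $\mu$.

(b) Let $d=1$ and $p=1/2$, and take symmetric kernels. Define smooth functions $q_j\ge0$ by $q_1=1$ and
$$
q_1(x)+\dots+q_j(x)=1+\sqrt{x^2+j^{-2}}-j^{-1},\qquad j\ge2.
$$
Put $f(x,y)=\varphi(x)\sum_{j\ge1}q_j(x)\,\omega(y-j)$. Here $\omega$ is a smooth density that is positive exactly on $(0,1)$. The function $\varphi\ge0$ is smooth, compactly supported, equal to a positive constant near $0$, and scaled so that $f$ is a density. Then $f$ is bounded and $C^\infty$, whereas $v(x)=\varphi(x)(1+|x|)$. Near $(0,\xi_{1/2}(0))$,
$$
H(x,y)=\varphi(0)\left\{\int_0^{y-1}\omega(s)\,ds-\frac{1+|x|}2\right\}.
$$
So (9) holds at $x=0$ with $\beta=\tfrac12\varphi(0)\int|u|\,k_1(u)\,du>0$. ∎
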